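# Log-Concavity Is the Limit of Tractable Inference in Networks with Discrete Children of Continuous Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid Bayesian networks often contain discrete sensors whose parents are continuous. Exact inference in these networks takes exponential time in general, but sampling is efficient when every local distribution is log-concave. One might hope that small departures from log-concavity are harmless, at least when the evidence really comes from the model. We show that they are not. Consider two-layer networks in which independent roots with a fixed prior ν have logistic children. Under mild regularity of ν and the learning with errors assumption, inference from evidence generated by the network is tractable *if and only if* ν is log-concave. For every other prior we give a fixed sequence of networks in which the evidence nearly determines a binary query, yet no circuit of polynomial size predicts it appreciably better than a coin. The result covers well-specified, fixed-design logistic regression with Cauchy, horseshoe or spike-and-slab priors, and it allows unlimited preprocessing of the network. A companion theorem treats Gaussian roots with sensors that are not log-concave.

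## 1 Introduction

A model of a physical system usually needs continuous variables for its state and discrete ones for its faults and alarms. Lauritzen's algorithm [12] handles conditional linear Gaussian (CLG) networks, where discrete variables may influence continuous ones. Lerner, Segal and Koller [14] extended it to *augmented* CLG networks, where the influence may also run the other way. Both algorithms keep one Gaussian for each assignment to a possibly large set of discrete variables. The authors of [14] close by asking for approximation schemes for networks in which this is too expensive.

One such scheme is known. If the noise distributions and the sensor likelihoods are log-concave, then so is the posterior, and it can be sampled in polynomial time whatever the graph [2]. Many standard models fail this condition, including well-separated fault modes and the default Cauchy prior for logistic regression [7]. The question is how much further one can go.

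Existing lower bounds leave considerable room. Lerner and Parr [13] proved that approximate inference in CLG polytrees is NP-hard, but their reduction chooses the evidence and needs mixture components whose separation grows with the instance. Bruna and Han [6] also obtain hardness for worst-case observations. Gupta et al. [9] treat observations drawn from the model and assume only that one-way functions exist, but their prior is a high-dimensional distribution built from such a function. Lattice-based lower bounds are known for special models, such as periodic neurons [17] and sparse linear regression [10]. None of these results excludes an algorithm that works for independent, nearly Gaussian variables and ordinary sigmoids whenever the model is correct.

In this paper we exclude such an algorithm for *every* prior that is not log-concave, subject to a mild regularity condition. Our networks have only independent roots and logistic children, and no measurement depends on the outcome of another. The optimal predictor of a certain child is right with probability at least 1 − δ. Assuming that learning with errors (LWE) is hard, every small circuit is right with probability at most 1/2 + δ.

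The proof rests on a simple property of sigmoids. A collection of them can be silent on a convex region and measure accurately outside it. This singles out a rare event on which a slight failure of log-concavity becomes a hidden bit. We then spread a lattice problem over many such bits so that no individual measurement gives it away.

## 2 Hybrid Networks and Typical Evidence

Let ν be a probability measure on ℝ. A *ν-network* has independent roots $X_1,\dots,X_d$ with law ν and binary children $A_0,\dots,A_m$, with conditional probability distributions (CPDs)

$$P(A_i=1\mid \boldsymbol x)=\sigma(b_i+\boldsymbol w_i\cdot\boldsymbol x),\qquad \sigma(z)=1/(1+e^{-z}).$$

The entries of $\boldsymbol w_i$ are the *weights*. The *size* of the network is $d+m$ plus the largest absolute value of a weight or bias. The query is $A_0$ and the evidence is $\boldsymbol e=(A_1,\dots,A_m)$. The evidence is *typical*: it is drawn from the network's own distribution.

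If ν is a finite mixture of Gaussians, giving each $X_i$ a hidden discrete parent produces an augmented CLG network. In statistical terms, a ν-network is a well-specified Bayesian logistic regression with a fixed design and known offsets.

We call ν *admissible* if $\int|x|^\alpha d\nu<\infty$ for some α > 0, and ν has a positive continuous density on some open interval. Atoms elsewhere are allowed. The letters $c,C$ denote positive constants that may depend on ν and change from line to line. TV denotes total variation distance.

We model an inference procedure as a Boolean circuit that reads $\boldsymbol e$. It may depend on the network in any way, so compilation and training are free. Our lower bounds use the following assumption.

**Assumption (LWE).** Let $q$ be the least power of two with $q\ge n^{30}$. Draw $U'$ uniformly from $\mathbb Z_q^{n\times n}$. Draw $s,s'\in\mathbb Z^n$ with independent discrete Gaussian entries of width $n$, conditioned to lie in $[-n^2,n^2]$. Call $U=(U's+s'\bmod q\mid U')$ a *planted* matrix. Every circuit family of polynomial size distinguishes $U$ from a uniform matrix in $\mathbb Z_q^{n\times(n+1)}$ with advantage $o(1)$.

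This is Regev's assumption [16] with a polynomial modulus, in the normal form of [1]. It follows from the worst-case hardness of approximating standard lattice problems within polynomial factors [5, 16].

## 3 Inference with Log-Concave Priors

We first review the positive side, which follows from a theorem of Applegate and Kannan [2]. Suppose that a density on a cube of side $R$ in $\mathbb R^d$ has a concave, β-Lipschitz logarithm and can be evaluated up to normalization. Their theorem says that it can be sampled within TV distance ε in time polynomial in $d$, $\beta R$ and $1/\varepsilon$.

**Proposition 1** *Let ν be admissible and log-concave. For every ν-network and ε > 0, a circuit of size polynomial in the network size and $1/\varepsilon$ computes a value $\hat p(\boldsymbol e)$ with $E|\hat p(\boldsymbol e)-P(A_0=1\mid\boldsymbol e)|\le\varepsilon$.*

**Proof:** Restrict ν to the interval between its $u$ and $1-u$ quantiles, where $u=c\varepsilon/d$. This changes the joint law by at most $2du$ in TV, and hence changes the answer by $O(du)$ on average. The interval has length $O(\log(1/u))$.

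The density of ν is bounded above, and by log-concavity it is at least $cu$ between the $u/2$ and $1-u/2$ quantiles. Those quantiles lie at least $cu$ outside our interval. Concavity therefore bounds the slope of the log density on the interval by a polynomial in $1/u$.

Since $\log\sigma$ is concave and 1-Lipschitz, the theorem applies to the posterior. We average $\sigma(b_0+\boldsymbol w_0\cdot\boldsymbol x)$ over samples. The circuit stores a table of the density to inverse polynomial accuracy and a good choice of the random bits. ∎

## 4 Networks with Other Priors

From now on ν is admissible and not log-concave.

To see the idea, suppose that the log density of ν is strictly convex on an interval. If $N$ roots happen to be nearly equal in that interval, their common value has roughly the $N$th power of the density. After the linear trend is cancelled, this power concentrates at the two endpoints. The common value is then essentially a sign.

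This event is rare, and a fixed network cannot wait for it. However, it is convex, so we can arrange for the evidence to reveal the value whenever the event fails. A sum of many candidate values is then a known number plus a few hidden signs. Measuring sums of this kind gives the observer linear equations in hidden integers.

Polynomial size forces $N=O(\log n)$, which creates two difficulties. The signs are imprecise, so each equation can contain only $O(\log n)$ of them. And equations that short leak information about their terms. We build the signs and the measurements first, and then address these two difficulties in turn.

### 4.1 Cells

**Lemma 1** *There are constants $c,C,\theta>0$ with the following property. For all large $N$ there are affine functions $t,\ell_1,\dots,\ell_{8N+2}$ of $4N+1$ roots, with coefficients bounded by $C$ and with $\ell_1=t-1$, $\ell_2=-t-1$. The events*

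$$R=\{\max_i\ell_i\le0\},\qquad R^+=\{\max_i\ell_i\le1/N\}$$

*and the probability $\pi=P(R^+)$ satisfy:*

1. *$\pi\ge e^{-CN}$.*
2. *$E\big[\exp(cN\,\big||t|-1\big|)\mid R^+\big]\le C$.*
3. *The measure $P(R,\ t\in\cdot)$ has density at least $\theta\pi N/2$ on $I_N=\{t:1-1/N\le|t|\le1\}$.*

We call such a set of roots a *cell*, and $t$ its *value*.

**Proof:** For η > 0 let

$$g(u)=\int_{-\eta}^{\eta}\nu([u+v-\eta,\,u+v+\eta])\,dv.$$

Up to normalization, this continuous function is the density of ν convolved twice with the uniform law on $[-\eta,\eta]$. Weak limits of log-concave measures are log-concave, so we can fix η for which $g$ is not log-concave. By continuity it fails at a midpoint: $g(u_0+r_0)g(u_0-r_0)>g(u_0)^2$ for some $u_0$ and $r_0>0$.

Fix $x^\circ$ in an interval where ν has a positive continuous density. For a root $X'$, call $Y=(X'-x^\circ)/\varepsilon$ a *magnified root*. For small ε it has a positive continuous density on $[-r_0-\eta-2,\ r_0+\eta+2]$, and the ratio of the maximum to the minimum there tends to 1 as ε → 0. For an independent root $X$, $|y|\le r_0+1$ and $0\le\tau\le1$, put

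$$G_\tau(y)=P\big(|Y-y|\le\eta+\tau,\ \ |X-u_0-Y|\le\eta+\tau\big).$$

The function $G_0(y)$ is proportional to $g(u_0+y)$, up to a factor tending to 1. We can thus fix ε so that the even function $H(y)=G_0(y)G_0(-y)$ has $H(r_0)>H(0)$. Given $X$, the event above confines $Y$ to an interval on which its density is bounded. Hence

$$|G_\tau(y)-G_0(y')|\le C(\tau+|y-y'|).\tag{1}$$

Choose κ > 0 with $H(r_0)e^{-\kappa r_0}>H(0)$, and let $r$ maximize $H(y)e^{-\kappa y}$ on $[0,r_0]$. Then $r>0$, $H(r)>0$, and

$$H(y)\le H(r)e^{-\kappa(r-|y|)}\qquad\text{for }|y|\le r.\tag{2}$$

The cell consists of magnified roots $Y_0,\dots,Y_{2N}$ and further roots $X_1,\dots,X_{2N}$. Set $t=Y_0/r$. The functions $\ell_i$ express the constraints

$$|t|\le1,\qquad|Y_j-(-1)^jY_0|\le\eta,\qquad|X_j-u_0-Y_j|\le\eta\qquad(1\le j\le2N).$$

Given $t\in[-1,1]$, the event $R$ has probability $H(rt)^N$. By (1), the density of $P(R,\ t\in\cdot)$ on $I_N$ is at least $c(H(r)-C/N)^N\ge cH(r)^N$.

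Given $|t|\le1+1/N$, the event $R^+$ has probability at most $(H(rt)+C/N)^N$. By (1) and (2), the density of $P(R^+,\ t\in\cdot)$ is at most

$$CH(r)^N\exp\big(-\kappa rN\,\big||t|-1\big|\big).$$

Thus π is within constant factors of $H(r)^N/N$. All three claims follow, with $c=\kappa r/2$ in the second. ∎

### 4.2 Meters

Let $M$ and Λ be large integers. A *meter* on an affine function $f$ of the roots has, for each $g\in\{0,\dots,\Lambda\}$, a batch of $M$ children that equal 1 with probability $\sigma(f-g)$. If some batch has a fraction $\phi\in[1/4,3/4]$ of ones, the meter *reports* $g+\sigma^{-1}(\phi)$ for the first such batch. It is *silent* if all its children are 0.

**Lemma 2** *Fix the roots. Except with probability $2(\Lambda+1)e^{-2M^{1/3}}$, any report is within $7M^{-1/3}$ of $f$, and a report is made if $0\le f\le\Lambda$. Except with probability $2Me^{f}$, the meter is silent.*

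**Proof:** By Hoeffding's inequality, outside the first exceptional event every fraction is within $M^{-1/3}$ of its mean. The function $\sigma^{-1}$ is 7-Lipschitz on $[0.2,0.8]$, which gives the accuracy. If $0\le f\le\Lambda$, some batch has $|f-g|\le1/2$, and its mean lies in $[0.37,0.63]$. Finally, the expected number of ones is at most $M\sum_{g\ge0}e^{f-g}\le2Me^f$. ∎

### 4.3 A sparse linear system

We next express LWE through short equations. The equations must not depend on $U$, since the network is fixed. Instead, each bit of $U$ is assigned two variables and *freezes* one of them, according to its value. A vector is *allowed* if it vanishes on the frozen variables. We write $\mathbf 1_j$ for a unit vector.

**Lemma 3** *There is a matrix $\bar B$ with $O(n^2\log n)$ rows and columns, entries in $\{0,\pm1\}$, at most three nonzero entries in each row and column, and a distinguished row $j_*$, such that for large $n$:*

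1. *For every planted $U$, the system $\bar Bz=\mathbf 1_{j_*}$ has an allowed integer solution with $\|z\|_1\le n^6$.*
2. *For uniform $U$, with probability $1-o(1)$, the system $\bar Bz=\mu\mathbf 1_{j_*}$ has no allowed integer solution with $\|z\|_\infty\le n^{14}$ and $0<|\mu|\le n$.*

**Proof:** For $1\le i\le n$, $0\le j\le n$ and $0\le k<\log_2q$, take the equations

$$y_0=\mu,\qquad u_{ijk}+u'_{ijk}=y_j,\qquad c_{ik}+\sum_ju_{ijk}=c_{i,k+1}+c_{i,k+1}.$$

The first is row $j_*$. Bit $k$ of $U_{ij}$ freezes $u_{ijk}$ if it is 0 and $u'_{ijk}$ if it is 1. In an allowed solution, $u_{ijk}$ therefore equals this bit times $y_j$. Summing the last equations with weights $2^k$ gives

$$c_{i0}+(Uy)_i\equiv0\pmod q.\tag{3}$$

Conversely, a solution of (3) extends to an allowed integer solution, with the $c_{ik}$ as carries.

To make the system sparse, give each occurrence of a variable its own copy and chain the copies by equalities. Freezing applies to the first copy. Then split the long equations by introducing partial sums.

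For planted $U$, take $y=(1,-s)$ and $c_{i0}=-s'_i$. All carries and partial sums are $O(n^3)$, which proves the first claim.

For uniform $U$, fix $\mu$, $y_1,\dots,y_n$ and the $c_{i0}$. Over the first column of $U$, the congruences (3) all hold with probability at most $(n/q)^n$. The union bound gives $2n(2n^{14}+1)^{2n}(n/q)^n=o(1)$. ∎

### 4.4 Spreading the system

We would like a short solution to make a shift of row $j_*$ invisible, as in the protocol of Goldreich and Goldwasser [8]. But our hidden integers have variance only $O(\log n)$, and a shift of polynomially many of them is easy to detect. The remedy is to provide many routes for the shift and choose among them at random. We use random butterfly routing [18] and a second moment bound on the intersections of paths, as in [3].

Let $L=2^h$ be the least power of two with $L\ge n^{13}$. The matrix $B$ has rows $(j,i,l)$, where $j$ is a row of $\bar B$, $0\le i\le h$ and $l\in\{0,1\}^h$. It has two kinds of columns.

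- For each column $v$ of $\bar B$ and each $l$, the *share* $(v,l)$ has entry $\bar B_{jv}$ in row $(j,0,l)$ for every $j$. It is frozen when $v$ is.
- For each $j$, each $i\ge1$, and each $l,l'$ that agree outside bit $i$, an *edge* has entry −1 in row $(j,i-1,l)$ and +1 in row $(j,i,l')$. Edges are never frozen.

All other entries are zero. Each row has at most five nonzero entries, and for large $n$ there are at most $n^{16}$ columns. Put $o=(j_*,0,0^h)$. Summing the rows with first index $j$ cancels the edges, so

$$Bz=\mu\mathbf 1_o\quad\Longrightarrow\quad\bar B\bar z=\mu\mathbf 1_{j_*},\qquad\text{where }\bar z_v=\sum_lz_{(v,l)}.\tag{4}$$

**Lemma 4** *Let $U$ be planted. Let $Z$ have independent coordinates $Z_a\sim\mathrm{Bin}(K_a,1/2)$, with $K_a\ge h$ for every unfrozen column $a$. Then for every integer μ,*

$$\mathrm{TV}(BZ+\mu\mathbf 1_o,\ BZ)\le C|\mu|/\sqrt h.$$

**Proof:** For a random vector $V$ independent of $Z$, write $\mathrm{dist}(V)=\mathrm{TV}(BZ+V,BZ)$. Adding an independent vector cannot increase TV distance. Hence, for independent $V$ and $V'$,

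$$|\mathrm{dist}(V+V')-\mathrm{dist}(V)|\le\mathrm{dist}(V').\tag{5}$$

Since also $\mathrm{dist}(-\mathbf 1_o)=\mathrm{dist}(\mathbf 1_o)$, it suffices to treat μ = 1.

*A second moment bound.* Let $p$ be the mass function of $\mathrm{Bin}(K,1/2)$. On its support define $r_{\pm1}(z)=p(z\mp1)/p(z)$ and $r_0=1$. Then $Er_{\pm1}=1-2^{-K}$. With $W\sim p$,

$$Er_{\pm1}^2=E\Big[\Big(\frac{K+1}{W}-1\Big)1_{W\ge1}\Big]\le1+\frac{13}K.$$

The inequality uses $\frac1W\le\frac1{W+1}+\frac3{(W+1)(W+2)}$ for $W\ge1$, together with $E\frac1{W+1}\le\frac2{K+1}$ and $E\frac1{(W+1)(W+2)}\le\frac4{(K+1)(K+2)}$.

Now let $D$ be a random vector with entries in $\{0,\pm1\}$, supported on at most $3h+1$ unfrozen columns. Let ω count the columns common to the supports of two independent copies of $D$. On the support of $Z$, the likelihood ratio of $Z+D$ to $Z$ is $\Phi=E_D\prod_ar_{D_a}(Z_a)$. By independence and Cauchy–Schwarz, $E\Phi\ge1-(3h+1)/L$ and $E\Phi^2\le E(1+13/h)^\omega$. Since $\mathrm{TV}(Z+D,Z)=E(1-\Phi)_+$, we get

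$$\mathrm{dist}(BD)^2\le E(1+13/h)^\omega-1+2(3h+1)/L.\tag{6}$$

Suppose that each column lies in the support of $D$ with probability at most $2/L$. Then $P(\omega>0)\le2(3h+1)/L$, while $(1+13/h)^\omega$ is bounded by a constant. In this case $\mathrm{dist}(BD)\le\zeta$, where $\zeta=C\sqrt{h/L}$.

*Three shifts.* Let $\Gamma_j(l,l')$ be the indicator of the edges on the unique directed path from $(j,0,l)$ to $(j,h,l')$. Then

$$B\Gamma_j(l,l')=\mathbf 1_{(j,h,l')}-\mathbf 1_{(j,0,l)}.$$

If $l,l'$ are independent and uniform, the path visits a uniform vertex at each level. A *token* for $j$ is a vector $\pm\mathbf 1_{(j,h,l')}$ with a specified sign and uniform $l'$. All labels below are independent and uniform.

(i) For unfrozen $v$, let $D=\pm\big(\mathbf 1_{(v,l)}+\sum_j\bar B_{jv}\Gamma_j(l,l_j)\big)$. Then $BD$ is a sum of independent tokens, one of sign $\pm\bar B_{jv}$ for each nonzero $\bar B_{jv}$. We have $\mathrm{dist}(BD)\le\zeta$.

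(ii) Let $D=\Gamma_j(l,l')-\Gamma_j(l,l'')$. Then $BD$ is a sum of two independent tokens for $j$ of opposite signs. Again $\mathrm{dist}(BD)\le\zeta$.

(iii) Let $D=\Gamma_{j_*}(0^h,l')$. Then $\mathbf 1_o+BD$ is a positive token for $j_*$. Here ω is the length of the common prefix of two uniform strings, so $P(\omega\ge i)\le2^{-i}$. By (6), $\mathrm{dist}(BD)\le C/\sqrt h$.

*Combining the shifts.* Take the solution $z$ of Lemma 3. For each $v$, take $|z_v|$ independent vectors $BD$ of type (i) with the sign of $z_v$. Their total $V$ has $\mathrm{dist}(V)\le n^6\zeta$.

The vector $V$ is a sum of at most $3n^6$ independent tokens, and the signs of the tokens for $j$ add up to $(\bar Bz)_j$. So $V$ has the law of one positive token $V_*$ for $j_*$ plus at most $2n^6$ independent pairs of type (ii). By (5), $\mathrm{dist}(V_*)\le3n^6\zeta=o(1/\sqrt h)$. Applying (5) to (iii) now gives $\mathrm{dist}(\mathbf 1_o)\le C/\sqrt h$. ∎

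### 4.5 The full network

Fix δ > 0. The query will depend on $Q=\lambda\sum_{i=1}^p(X_i-X_i')$, formed from $2p$ fresh roots. We choose the constants $p$ and λ so that:

- **(Q1)** $P(|Q|\le4)+E\sigma(-|Q|)\le\delta/4$.
- **(Q2)** For every $\gamma\in[1/2,1]$, the pair $\big(1_{Q>0},\ Q/(2\gamma)\bmod1\big)$ is within TV distance δ/4 of a fair bit and an independent uniform variable.

This is possible because the singular part of the law of the sum has mass tending to zero as $p$ grows. The remaining part has a symmetric density. For any integrable density, multiplying the variable by a large factor and reducing modulo 1 gives a nearly uniform law in TV, as one sees by approximating with step functions. We apply this on each half-line, taking first $p$ and then λ large.

The network is given in Fig. 1.

> **Roots.**
>
> - Give each column $a$ of $B$ a *group* of $\lceil K/\pi\rceil$ cells, all on disjoint roots. Let $T_a$ be the sum of their values.
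> - Give each bit position of $U$ a *control* $S=\sum_{i\le n^6}(X_i-X_i')$ on fresh roots. Define the bit as $1_{S>0}$, with a fair coin if $S=0$.
> - Add the roots of $Q$.
>
> **Query.** Set $P(A_0=1\mid\boldsymbol x)=\sigma(Q)$.
>
> **Evidence.** Place meters on the following functions.
>
> - (M1) For every cell and every $i$: $f_i=4\Delta N\ell_i-2\Delta$, and $f_i+t$.
> - (M2) For every control: $S$ and $-S$.
> - (M3) For every cell whose column is frozen when a bit is 1: $S+t$, where $S$ controls that bit. If it is frozen when the bit is 0: $-S+t$.
> - (M4) Every coordinate of $BT+Q\mathbf 1_o$, and its negative.

Figure 1: The network

The children and their parameters do not depend on $U$. The matrix $U$ is read off the roots, and by symmetry it is uniform.

We choose the parameters in the following order.

1. Take $K=O(\log n)$ large enough that $\theta K/2\ge h$ and the Chernoff bounds in Section 5 fail with probability at most $n^{-20}$ per group.
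2. Take $N=O(\log n)$ with $C^{3K}e^{-cN/100}\le n^{-20}$, for the constants of Lemma 1. The number $m_c$ of cells is then polynomial in $n$.
3. Take a polynomial $M\ge n$ with $14M^{-1/3}(m_c+1)\le0.01$.
4. Take $\Delta=O(\log n)$ so that $Me^{-\Delta}$ times the number of meters is $o(1)$.
5. Take a polynomial Λ that, with probability $1-o(1)$, bounds all metered functions. The moment condition on ν permits this.

The network has polynomial size, and its weights are $O(\Delta N)=O(\log^2n)$.

We need one fact about the controls. By the Kolmogorov–Rogozin inequality, a sum of $k$ independent copies of a nondegenerate variable lies in a given interval of length $a\ge1$ with probability $O(a/\sqrt k)$. Hence

$$\text{with probability }1-o(1),\text{ every control has }|S|\ge\Delta+2.\tag{7}$$

By symmetry this event is independent of $U$.

## 5 Analysis

We can now state the main result.

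**Theorem 1** *Assume LWE. Let ν be admissible and not log-concave, and let δ > 0. There is a sequence of ν-networks, of size polynomial in $n$ and with weights $O(\log^2n)$, such that:*

*(a) For large $n$, some function of $\boldsymbol e$ equals $A_0$ with probability at least $1-\delta$.*

*(b) For every circuit family of polynomial size and all large $n$, the output on $\boldsymbol e$ equals $A_0$ with probability at most $1/2+\delta$.*

*In particular, the conclusion of Proposition 1 holds for an admissible prior if and only if it is log-concave.*

**Proof:** We use the networks of Fig. 1. We show that the evidence reveals the query for uniform $U$ and hides it for planted $U$. A good circuit would then tell these cases apart. This pattern of argument is familiar from lossy cryptography [15].

*The evidence reveals the query.* By the Chernoff bound, with probability $1-o(1)$ every group has at most $3K$ cells in $R^+$. Condition on which cells these are. Lemma 1(2) and Markov's inequality show that, except with probability $C^{3K}e^{-cN/100}$ per group,

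$$\sum_{\text{cells of the group in }R^+}\big||t|-1\big|\le0.01.\tag{8}$$

So with probability $1-o(1)$, (8) holds for all groups. We may also assume (7), the conclusion of Lemma 3(2), the bound $|Q|\le n/2$, the bound Λ on all metered functions, and the first conclusion of Lemma 2 for all meters.

The meters (M2) reveal every control accurately, and hence reveal $U$. Call a cell *resolved* if any of the following holds:

- its meter on $f_1$ or $f_2$ reports;
- its meters on $f_i$ and $f_i+t$ both report, for some $i$;
- it has a meter (M3) that reports.

In each case we learn $t$ within $14M^{-1/3}$.

Every cell outside $R^+$ is resolved. If $|t|>1+1/N$, the first case applies. Otherwise some $f_i\ge2\Delta$ and $|t|\le2$, so the second applies. By (7), every cell of a frozen column is resolved as well, through the first or third case.

Let $k_a$ count the unresolved cells of group $a$, and let $Z_a$ count those with $t>0$. We know $k_a$. By (8), the unresolved values sum to $2Z_a-k_a$ within 0.01. After subtracting known terms, (M4) thus gives every coordinate of $2BZ+Q\mathbf 1_o$ within 0.1. Halving and rounding yields exactly

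$$BZ+\mu\mathbf 1_o,\qquad\text{for an integer μ with }|2\mu-Q|\le1.1.$$

The integer vector $Z$ has entries in $[0,3K]$ and vanishes on frozen columns, and $|\mu|\le n/2$. Suppose that another such pair $(Z',\mu')$ gave the same vector. By (4), we would get an allowed solution of $\bar Bz=(\mu'-\mu)\mathbf 1_{j_*}$ with $\|z\|_\infty\le3KL\le n^{14}$. Lemma 3(2) forces $\mu'=\mu$.

Exhaustive search therefore recovers μ. Predicting $A_0=1$ when μ > 0 has error at most $\delta/4+o(1)$ by (Q1). This proves (a).

*A planted matrix hides the query.* Let $P_U$ be the law of the network conditioned on $U$, and fix a planted $U$. The conditioning affects only the controls.

By Lemma 1(3), we can use an auxiliary coin in each cell to define a subevent of $R$, of probability θπ, on which $t$ is uniform on $I_N$. Call a cell *hidden* if this subevent occurs and its column is unfrozen. With $\gamma=1-1/(2N)$, the value of a hidden cell is

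$$t=\pm\gamma+\xi,$$

where the sign is fair and ξ is independent of it and uniform on $[-1/(2N),1/(2N)]$.

On the event (7), every function in (M1) or (M3) that belongs to a hidden cell is at most −Δ. Forcing these meters to be silent changes the evidence with probability $o(1)$, by Lemma 2. We make this change.

Let $\mathcal G$ consist of the control roots, the list of hidden cells, their variables ξ, and all roots of the other cells. Let $K_a$ count the hidden cells of group $a$, and now let $Z_a$ count their positive signs. Given $\mathcal G$ and $Q$, the $Z_a$ are independent with laws $\mathrm{Bin}(K_a,1/2)$. By the Chernoff bound, with probability $1-o(1)$ every unfrozen column has $K_a\ge\theta K/2\ge h$.

The vector $T-2\gamma Z$ is determined by $\mathcal G$. Write $Q/(2\gamma)=\mu+\psi$, with μ an integer and $\psi\in[0,1)$. The modified evidence is then a randomized function of

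$$\big(\mathcal G,\ \psi,\ BZ+\mu\mathbf 1_o\big).$$

By Lemma 4, deleting the term $\mu\mathbf 1_o$ changes the joint law of the evidence and $A_0$ by at most $E\min(1,C|\mu|/\sqrt h)+o(1)$. This is $o(1)$, since $|\mu|\le|Q|+1$ and the law of $Q$ does not depend on $n$.

After the deletion, the evidence depends on $(Q,A_0)$ only through ψ. By (Q1) and (Q2), no function of ψ predicts $A_0$ with probability above $1/2+\delta/2$. Hence, under $P_U$, every predictor succeeds with probability at most $1/2+\delta/2+o(1)$, uniformly over planted $U$.

*The reduction.* Suppose that a circuit family violates (b) for infinitely many $n$. Given a matrix $U$, we sample from $P_U$ as follows. Draw all roots, exchange the two halves of each control whose sign disagrees with its bit, and draw the children. Then run the circuit on $\boldsymbol e$ and accept if it outputs $A_0$.

This experiment can be carried out, up to error $o(1)$, by a circuit of polynomial size. We truncate the roots to a sufficiently large polynomial range and round them to a sufficiently fine inverse polynomial grid. The resulting distribution is stored in a table. Since σ is Lipschitz, rounding the roots and parameters changes the children with total probability $o(1)$. By (7), it is also unlikely to change the sign of any control.

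For uniform $U$ the experiment reproduces the law of the network, and it accepts with probability at least $1/2+\delta-o(1)$. For planted $U$ it accepts with probability at most $1/2+\delta/2+o(1)$. This contradicts LWE and proves (b).

Finally, thresholding the estimate of Proposition 1 at 1/2 gives a predictor whose error is within 2ε of optimal. For small δ and ε, this is incompatible with (a) and (b). ∎

The algorithms of [12, 14] also return the moments of the continuous variables. These are hard to approximate as well.

**Corollary 1** *In Theorem 1, suppose that ν has a finite mean and δ ≤ 1/10. There is a constant ε > 0 such that no circuit family of polynomial size finds all the means $E[X_i\mid\boldsymbol e]$ within ε with probability 2/3, for large $n$.*

**Proof:** Let $Q'$ be a conditionally independent copy of $Q$ given $\boldsymbol e$. The proof of (a) shows that $|Q-Q'|\le2.2$ with probability $1-o(1)$. By Jensen's inequality and uniform integrability,

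$$E\big(|Q-E[Q\mid\boldsymbol e]|-2.2\big)_+\le E\big(|Q-Q'|-2.2\big)_+=o(1).$$

With $\varepsilon=1/(2p\lambda)$, the estimated means would give $Q$ within 4 with probability $2/3-o(1)$. By (Q1), the sign of this estimate would contradict (b). ∎

The algorithm of [14] accepts arbitrary CPDs for the discrete children, and lets a softmax node have discrete parents. In that class the same boundary appears even when all continuous variables are Gaussian.

**Theorem 2** *Assume LWE. Let $F$ be a CPD for a finite-valued variable with continuous parents. Suppose that $z\mapsto F(a\mid z)$ is locally Lipschitz and not log-concave for some value $a$. Then for every δ > 0, (a) and (b) hold for a sequence of networks of polynomial size with standard Gaussian roots. Every child applies $F$ or a logistic CPD to affine functions of the roots, and every logistic child has at most one discrete parent, which is observed.*

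**Proof:** Only the cells change. Choose $z_0,z_1$ so that $G(y)=F(a\mid z_0+yz_1)$ has $G(1)G(-1)>G(0)^2$. Put $H(y)=G(y)G(-y)$ and choose $r$ as in (2), with $r_0=1$.

A cell now has one root $Y_0$, with value $t=Y_0/r$, and $2N$ children with CPDs $F(\cdot\mid z_0+(-1)^jY_0z_1)$. The event $R$ requires that $|t|\le1$ and that all these children equal $a$. The event $R^+$ is the same with $|t|\le1+1/N$. Given $t$, the children all equal $a$ with probability $H(rt)^N$. The density estimates in Lemma 1 therefore give its three conclusions again.

Keep (M1) for $\ell_1$ and $\ell_2$. For each of the $2N$ children, add meters on $t$ and $-t$ whose nodes have that child as a discrete parent. When the parent equals $a$, their weights and biases are zero and the decoder ignores them. Every cell outside $R^+$ is again resolved.

In a hidden cell, the $2N$ children equal $a$ and the new meters are fair coins, so they reveal nothing about the sign. For the other cells, we include the $2N$ children in $\mathcal G$. The reduction draws the rounded root and its $2N$ children jointly from a table, which has polynomial size because $N=O(\log n)$. The rest of the proof is unchanged. ∎

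Conversely, suppose that every $\log F(a\mid\cdot)$ is concave and polynomially bounded in absolute value. It then has a polynomial Lipschitz constant on cubes of polynomial side, and the proof of Proposition 1 applies.

## 6 Examples

Consider first a fault that shifts a unit Gaussian by $a$ with probability $\rho\in(0,1)$, so that $\nu=(1-\rho)\mathcal N(0,1)+\rho\,\mathcal N(a,1)$. The second derivative of the log density is $-1+a^2w(1-w)$, where $w$ is the probability of a fault given $x$. For $a\ne0$, $w$ takes every value in $(0,1)$. Under LWE, inference is therefore tractable exactly when $|a|\le2$, however rare the fault. The size of Lauritzen's clique tree is the same on both sides of this threshold.

Next consider the priors used in regression. Student distributions, including the Cauchy prior of [7], are admissible and not log-concave. So are the horseshoe and the mixture of a point mass with a Gaussian. Theorem 1 applies to each.

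Finally, Theorem 2 applies to a logistic sensor whose output is flipped with any fixed probability in $(0,1/2)$. Its log likelihood is bounded and nonconstant, and so cannot be concave. It also applies to the *Profit* CPD in the extended crop network of [14], whose logits involve a product of two parents.

## 7 Discussion

We have determined, under LWE, which admissible priors allow efficient inference on all networks with logistic children. Restricting attention to typical evidence does not enlarge this class beyond the log-concave priors. An approximation scheme of the kind sought in [14] must therefore rely on log-concavity or restrict the graph or its parameters.

The lower bound is indifferent to the method used. It covers discretization, sampling, moment matching and variational approximation. Because the lattice instance is carried by the evidence, it also covers compiled representations and neural posterior estimators such as [4]. Unlimited training on simulated data does not help as long as the trained estimator has polynomial size.

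Some cryptographic assumption is unavoidable. If one could sample the random bits of a simulator conditioned on its output, one could sample the query from its posterior. Thus (a) and (b) themselves imply the existence of one-way functions, in the nonuniform sense, by the theorem of Impagliazzo and Luby [11]. We do not know whether arbitrary one-way functions suffice in place of LWE.

The main limitation is that the hard networks are specially designed. Their size is a polynomial of high degree that depends on ν, and the theorem makes no claim about any particular applied model. The weights grow only as $\log^2n$, but the proof does need them to grow, since a meter must be silent on a region and informative just outside it. We leave open the case of bounded weights, and the question of which sensors remain hard in Theorem 2 when discrete parents are forbidden.
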